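# How Many Servers Does Minimum Busy Time Require in Temporal Bin Packing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs with fixed time windows can be assigned to identical servers so as to minimize either the number of servers or their total busy time. Small examples show that these objectives differ. We study how large the difference can be. For arbitrary item sizes it is unbounded: there are instances that fit on two servers, but in which every schedule of minimum busy time runs any prescribed number of servers simultaneously. If $m\ge 3$ servers suffice and no item exceeds a fraction $1-\varepsilon$ of the capacity, $0<\varepsilon<1/2$, the worst case lies between $(m-2)(1/\varepsilon-1)$ and $(1/\varepsilon+4/\sqrt{\varepsilon}+15)m$ servers. For unit-size items, every optimal schedule runs at most $3m$ servers at a time, whatever the capacity and the durations, and $(2+1/\mathrm e)m-4$ may be necessary. Conversely, insisting on the minimum number of servers increases the busy time of a unit-size instance by a factor of at most 2. This constant is best possible and is achieved in polynomial time.

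*Keywords:* Cutting and Packing, Busy Time Minimization, Temporal Bin Packing, Worst-Case Analysis, Bicriteria Scheduling

## 1. Introduction

We compare two optimization problems with the same input, namely

- a set $I$ of $n$ *items (jobs)*, where job $i$ has size $c_i$ and is active during $[s_i,e_i)$, and
- an unlimited supply of identical *bins (servers)* of capacity $C$.

Each job must be assigned to one server, and no server may be overloaded at any time. The *temporal bin packing problem (TBPP)* minimizes the number of servers, see [4]. The *busy time minimization problem (BTMP)* minimizes the total time for which servers carry a positive load, see [5, 9, 10]. The first objective measures the hardware to be provided, and the second the cost of running it.

Flammini et al. [5] remark that a schedule of minimum busy time need not use the fewest servers. Martinovic and Strasdat [9, Example 1] separate the problems by a five-job instance that fits on two servers, while its BTMP solution needs three. Their example prompts the question of this article:

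*If the jobs fit on $m$ servers, how many servers may be needed to run them with minimum busy time?*

The question also matters for exact methods, because the assignment model in [9, Sect. 4.1] requires a set of servers to be fixed in advance. The obvious safe number is the largest number of simultaneously active jobs. For unit-size items and capacity $g$ this can be $gm$, and for general sizes it is not bounded in terms of $m$. We know of no better upper bound in the literature, and of no lower bound beyond small examples.

The closest earlier results concern approximate solutions. For unit-size items, the algorithms of Alicherry and Bhatia [1] and of Kumar and Rudra [8] are 2-approximations, see also [2]. Chen [3] recently gave an approximation scheme for fixed $g$, with an unrestricted number of servers. For jobs with flexible starting times, Koehler and Khuller [7] approximate both objectives at once, losing a constant factor in busy time. None of these results bounds the number of servers in an exact optimum.

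Our results are collected in Tab. 1. In Sect. 3, we show that no function of $m$ bounds the number of servers, and that items close to the capacity are responsible. If every item leaves a fraction $\varepsilon$ of a server free, the worst case is $(1+o(1))m/\varepsilon$ as $m\to\infty$ and $\varepsilon\to0$. In Sect. 4, we replace the bound $gm$ for unit-size items by $3m$ and show that $2m$ is not enough. Sect. 5 treats the reverse question of how much busy time is lost when only $m$ servers are available.

| Item sizes | Servers needed for minimum busy time | Factor in busy time lost on $m$ servers |
|---|---|---|
| arbitrary | unbounded, already for $m=2$ | $m$ |
| at most $(1-\varepsilon)C$, $0<\varepsilon<\frac12$ | between $(m-2)(\frac1\varepsilon-1)$ and $(\frac1\varepsilon+\frac4{\sqrt\varepsilon}+15)m$ | not studied |
| unit, $g$ arbitrary | between $(2+\frac1{\mathrm e})m-4$ and $3m$ | $2$ |
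| unit, $g=2$ | $2m-1$ | between $\frac32$ and $2$ |

Table 1: Worst cases (suprema) over instances with TBPP optimum $m\ge2$.

## 2. Preliminaries

Throughout, the capacity is the only restriction on a server. For general sizes we normalize $C=1$. Our constructions can be carried out with rational data and then scaled to integers. In a *unit-size instance*, $c_i=1$ for all $i$ and $C=g\in\mathbb N$.

For an instance $E$, let $m(E)$ and $OPT(E)$ be the optimal values of the TBPP and the BTMP. The word *optimal* always refers to the BTMP. We write $\omega(t)$ for the number of jobs active at time $t$, and $\omega:=\max_t\omega(t)$. The *span* of a set of jobs is the length of the union of their time windows.

**Definition 1.** *For a feasible schedule, let $N(t)$ be the number of servers busy at time $t$. The schedule has busy time $\int N(t)\,dt$ and peak $\max_t N(t)$.*

**Definition 2** ([2])**.** *A track is a possibly empty set of jobs whose time windows are pairwise disjoint.*

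We use the greedy coloring of interval graphs in the following standard form.

**Lemma 1.** *Let $J$ be a set of jobs of which at most $w$ are active at any time, and let $x\in\mathbb R$. Every distribution of the jobs starting before $x$ over $w$ tracks can be extended to all of $J$. The same holds for the jobs ending after $x$. In particular, $J$ splits into $w$ tracks.*

*Proof.* Insert the remaining jobs by non-decreasing starting time. A track is unavailable for job $i$ only if it holds a job active at $s_i$, and at most $w-1$ tracks do. The second claim follows by reversing time. □

A server with several busy periods can be split into one server per period without changing $N(t)$. In proving upper bounds, we therefore assume that each server $k$ is busy on a single interval $[a_k,b_k)$. Conversely, by Lemma 1, the busy periods of a schedule with peak $\kappa$ can be placed on $\kappa$ servers. Hence the peak is exactly the number of servers a schedule needs. Our upper and lower bounds on the peak hold for *every* optimal schedule of the instances concerned.

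For unit-size instances, Lemma 1 and the inequality $N(t)\ge\omega(t)/g$ give the well-known relations

$$m(E)=\left\lceil\frac{\omega}{g}\right\rceil,\qquad OPT(E)\ge\int\left\lceil\frac{\omega(t)}{g}\right\rceil dt.\tag{1}$$

## 3. General Item Sizes

### 3.1. A Construction Forcing Many Servers

The construction proceeds in rounds. In each round, a large job arrives that fits on none of the busy servers, so a new server is opened. A group of small jobs arrives at the same time. Every older server is filled completely at some moment of the round, which forces the group onto the new server. The group then keeps that server busy until the end.

Let $\kappa\ge2$, $T:=\kappa(\kappa+1)/2$ and $\Lambda:=2\kappa^3$, and choose numbers

$$\tfrac12>u_1>w_1>u_2>w_2>\dots>u_T>w_T>u_{T+1}>0.\tag{2}$$

The instance $E(\kappa,u,w)$ is defined as follows.

- **Time.** There are $T+1$ consecutive slots. Put $\sigma_r:=r(r-1)/2+1$, so that $\sigma_{\kappa+1}=T+1$. For $r=1,\dots,\kappa$, *round* $r$ consists of the *opening slot* $\sigma_r$ and the *test slots* $\sigma_r+k$, $1\le k<r$. Each slot of round $r$ has length $\Lambda^{\kappa+1-r}$. Slot $T+1$ has length 1.
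- **Large jobs.** For each $\tau\le T$ there is a job $L_\tau$ of size $1-w_\tau$. If $\tau$ is an opening slot, the job is active throughout the round. Otherwise it is active in slot $\tau$ only.
- **Small jobs.** For $k=1,\dots,\kappa$ there is a group $G_k$ of jobs that all start with slot $\sigma_k$. Their total size in slot $\tau$, $\sigma_k\le\tau\le T+1$, is
$$\lambda_k(\tau):=\begin{cases}u_{\sigma_{k+1}},&\text{if $\tau$ belongs to round $k$},\\ w_\tau,&\text{if $\tau=\sigma_r+k$ with $k<r\le\kappa$},\\ u_\tau,&\text{otherwise.}\end{cases}$$
To obtain these loads, set $\lambda_k(T+2):=0$. For each $\tau=\sigma_{k+1},\dots,T+1$, let $G_k$ contain one job with last slot $\tau$ and size $\lambda_k(\tau)-\lambda_k(\tau+1)$, which is positive by (2).

Every job of $G_k$ is active throughout round $k$, and $\lambda_k(\tau)\le u_\tau$ always holds.

In the *reference schedule*, server $k$ receives $G_k$, the job $L_{\sigma_k}$, and the jobs $L_{\sigma_r+k}$ for $k<r\le\kappa$. This is feasible by (2). Exactly $r$ servers are busy in round $r$.

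**Example 1.** *For $\kappa=3$, the rounds are $\{1\}$, $\{2,3\}$ and $\{4,5,6\}$. Tab. 2 shows the reference schedule. Server 1 is full in slots 3 and 5, and server 2 is full in slot 6.*

| Slot | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Server 1 | $u_2,L_1$ | $u_2$ | $w_3,L_3$ | $u_4$ | $w_5,L_5$ | $u_6$ | $u_7$ |
| Server 2 | | $u_4,L_2$ | $u_4,L_2$ | $u_4$ | $u_5$ | $w_6,L_6$ | $u_7$ |
| Server 3 | | | | $u_7,L_4$ | $u_7,L_4$ | $u_7,L_4$ | $u_7$ |

Table 2: Total size of the small jobs, and the large job if any, on each server.

**Lemma 2.** *Every optimal schedule of $E(\kappa,u,w)$ has peak at least $\kappa$.*

*Proof.* Fix an optimal schedule. We show by induction on $r$ that, after renumbering the servers, for each $k\le r$ the group $G_k$ lies entirely on server $k$ and exactly $k$ servers are busy throughout round $k$. For $r=0$ there is nothing to prove. Assume the claim for $r-1$.

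Servers $1,\dots,r-1$ are busy throughout round $r$. In slot $\sigma_r$, each of them carries small jobs of total size at least $u_{\sigma_r}>w_{\sigma_r}$. So $L_{\sigma_r}$ lies on another server, which we call server $r$. Thus $N(t)\ge r$ throughout round $r$.

Suppose that more than $r$ servers are busy in some slot of this round. Up to the end of the round, the schedule then costs at least $\Lambda^{\kappa+1-r}$ more than the reference schedule. At most $\kappa^2$ slots follow, and in them the reference schedule costs at most $\kappa^3\Lambda^{\kappa-r}<\Lambda^{\kappa+1-r}$ in total. This contradicts optimality. Hence all jobs active in round $r$ lie on servers $1,\dots,r$.

Now let $k<r$ and $\tau=\sigma_r+k$. The job $L_\tau$ is not on server $r$, because both $L_\tau$ and $L_{\sigma_r}$ are larger than $1/2$. It is not on a server $j<r$ with $j\ne k$, because $\lambda_j(\tau)=u_\tau>w_\tau$. So it lies on server $k$, and together with $G_k$ it fills that server in slot $\tau$. All jobs of $G_r$ are active in this slot, so none of them lies on server $k$. As $k<r$ was arbitrary, $G_r$ lies on server $r$. □

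Two choices of the sequence (2) now give our lower bounds.

**Theorem 3.** *For every $\kappa\ge2$ there is an instance $E$ with $\mathcal O(\kappa^3)$ jobs and $m(E)=2$ in which every optimal schedule has peak at least $\kappa$.*

*Proof.* Choose $u_\tau:=(2\kappa)^{-(2\tau-1)}$ and $w_\tau:=(2\kappa)^{-2\tau}$. There are at most $(\kappa+1)T$ jobs, and $m(E)\ge 2$ because two large jobs overlap. By Lemma 2, it remains to find a schedule on two servers $X$ and $Y$.

Server $Y$ receives the large jobs of the test slots and the small jobs whose last slot is an opening slot. Server $X$ receives all other jobs. The small jobs active in slot $\tau+1$ have total size at most

$$\kappa u_{\tau+1}\le w_\tau.\tag{3}$$

- A small job on $X$ that is active in round $r$ has started by slot $\sigma_r$ and does not end with that slot. So it is active in slot $\sigma_r+1$. By (3), these jobs fit next to $L_{\sigma_r}$.
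- A small job on $Y$ that is active in a test slot $\tau$ is still active in slot $\tau+1$. By (3), these jobs fit next to $L_\tau$.
- In all remaining cases the server carries only small jobs, of total size at most $\kappa u_1=1/2$. □

**Theorem 4.** *Let $m\ge3$ and $0<\varepsilon<1/2$. There is an instance $E$ with $m(E)\le m$ and all sizes at most $1-\varepsilon$ in which every optimal schedule has peak at least $(m-2)(\lceil1/\varepsilon\rceil-1)$.*

*Proof.* Put $h:=\lceil1/\varepsilon\rceil-1\ge2$ and $\kappa:=(m-2)h$. Choose all numbers in (2) from the nonempty interval $(\varepsilon,1/h)$. Then all sizes are below $1-\varepsilon$. Any $h$ groups fit on one server, and the large jobs fit on two more. So $m(E)\le m$, and Lemma 2 applies. □

### 3.2. An Asymptotically Matching Upper Bound

In Theorem 4, about $m/\varepsilon$ servers each carry a load slightly above $\varepsilon$, which is just enough to repel a large job. We now show that this is asymptotically the worst case. With noticeably more busy servers, two of them can be relieved of some jobs and then merged.

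**Theorem 5.** *Let $E$ be an instance with $m(E)\le m$ and all sizes at most $1-\varepsilon$, where $0<\varepsilon<1$. Every optimal schedule has peak less than*

$$\left(\frac1\varepsilon+\frac4{\sqrt\varepsilon}+15\right)m.$$

*Proof.* Call a job *large* if its size exceeds $1/2$, and *small* otherwise. At any time, the active jobs have total size at most $m$, and at most $m$ of them are large.

Let $r\ge1$ be an integer. Suppose that in an optimal schedule the number $\kappa$ of servers busy at some time $t$ satisfies

$$\kappa\ge(3r+12)m+\left(1+\frac1r\right)\frac m\varepsilon.\tag{4}$$

From now on we consider only these servers and their jobs, and we reduce their total busy time.

*Step 1: A window.* Put $D:=(r+3)m$. Let $P$ be a set of $D$ servers with the smallest values $b_k$, and $Q$ a set of $D$ servers with the largest values $a_k$. These sets may intersect. Put

$$x:=\min_{k\in Q}a_k\le t<y:=\max_{k\in P}b_k.$$

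Every server outside $P\cup Q$ is busy throughout $[x,y)$.

A job is *inner* if its time window is contained in $[x,y)$. Any other job meeting $[x,y)$ is a *boundary job*. It is a *left* boundary job if it starts before $x$, and a *right* one otherwise. Left boundary jobs are active at $x$, and right ones are active at $y$. So if $f_k$ is the total size of the boundary jobs on server $k$, then

$$\sum_k f_k\le2m.\tag{5}$$

*Step 2: Phases.* For $s\in[x,y)$, let $\beta(s)$ be the total size of the left boundary jobs active at $s$. This is a non-increasing, right-continuous step function with values in $[0,m]$. For $j=1,\dots,r-1$, place a *cut point* at the first time with $\beta(s)\le m(1-j/r)$, if there is one. The cut points divide $[x,y)$ into half-open *phases*, and $\beta$ varies by at most $m/r$ within each phase.

Fix a phase, and consider a time just before its end. All right boundary jobs meeting the phase are active at that time. So are the left ones, except for a total size of at most $m/r$. Hence

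$$\text{the boundary jobs meeting any one phase have total size at most }(1+1/r)m.\tag{6}$$

*Step 3: Selecting servers.* *Mark* a server if it carries a large inner job that is active at a cut point. At most $(r-1)m$ servers are marked. By (5), fewer than $4m$ servers have $f_k>1/2$. By the choice of $D$, there are unmarked servers $k'\in P$ and $k''\in Q$ with $f_{k'},f_{k''}\le1/2$.

Let $U$ be the set of unmarked servers outside $P\cup Q$. By (4),

$$|U|\ge\kappa-2D-(r-1)m\ge7m+(1+1/r)m/\varepsilon.$$

Split $U$ into a set $U_1$ of $6m$ servers and the remainder $U_2$. Remove all inner jobs from the servers in $U\cup\{k',k''\}$.

*Step 4: Reinserting the small jobs.* Take the removed small jobs by non-decreasing starting time. Put job $i$ on a server $k\in U_1$ for which $f_k$, plus the size of the jobs already reinserted on $k$ and active at $s_i$, is at most $1/2$. Such a server exists, since by (5) these quantities sum to at most $3m=|U_1|/2$. Every previously reinserted job that overlaps job $i$ is active at $s_i$, so the capacity is respected.

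*Step 5: Reinserting the large jobs.* The removed large jobs come from unmarked servers, so each lies within one phase. Fix a phase. By (6), there are at most $(1+1/r)m/\varepsilon$ servers on which the boundary jobs meeting this phase have total size above $\varepsilon$. Hence $U_2$ contains $m$ servers with free capacity at least $1-\varepsilon$ throughout the phase. By Lemma 1, the removed large jobs of the phase split into $m$ tracks. Put one track on each of these servers.

*Step 6: The gain.* Only servers in $U$ have received jobs, and these jobs lie in $[x,y)$. So the jobs of every server $k$ still lie within $[a_k,b_k)$.

If $k'=k''$, the busy interval of this server was contained in $[x,y)$, and the server is now empty. If $k'\ne k''$, the two original busy intervals intersect in a subinterval of $[x,y)$ of positive length. There the two servers now carry only boundary jobs, of total size at most $f_{k'}+f_{k''}\le1$, so they can be merged. In both cases the busy time strictly decreases, a contradiction.

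Thus (4) fails for every $r$. For $r:=\lceil1/\sqrt{3\varepsilon}\,\rceil$ we have $3r\le\sqrt{3/\varepsilon}+3$ and $1/(r\varepsilon)\le\sqrt{3/\varepsilon}$. The claim follows from $2\sqrt3<4$. □

The instances of Theorem 3 also use durations that range over exponentially many orders of size. This is unavoidable.

**Theorem 6.** *Let $m(E)\le m$ and $\Delta:=\operatorname{span}(I)/\min_{i\in I}(e_i-s_i)$. For arbitrary item sizes, every optimal schedule has peak at most $m(1+2\ln\Delta)$.*

*Proof.* Suppose that $\kappa\ge m$ servers are busy at time $t$. Let $l_1\le\dots\le l_\kappa$ be the lengths of their busy intervals, and put $S_k:=l_1+\dots+l_k$. The jobs of the first $k$ of these servers fit on $m$ servers, and their span is at most $\min\{2l_k,\operatorname{span}(I)\}$. Optimality therefore gives $S_k\le2ml_k$ and $S_\kappa\le m\operatorname{span}(I)$. The first inequality yields $S_{k-1}\le(1-\frac1{2m})S_k$, so

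$$m\cdot\min_{i\in I}(e_i-s_i)\le S_m\le \mathrm e^{-(\kappa-m)/(2m)}\cdot m\operatorname{span}(I).$$

Taking logarithms proves the claim. □

**Remark 7.** *The instances of Theorem 3 have $\Delta=\kappa^{\mathcal O(\kappa)}$. For $m=2$, the worst-case peak is therefore between $\Omega(\log\Delta/\log\log\Delta)$ and $\mathcal O(\log\Delta)$.*

## 4. The Unit-Size Case

### 4.1. Three Times the Minimum Is Enough

With unit-size items, the jobs of each server split into $g$ tracks, and whole tracks can be moved. We first show that $g$ unused tracks among simultaneously busy servers always allow an improvement, however they are scattered.

**Lemma 8.** *Let the intervals $[a_k,b_k)$, $k=1,\dots,\kappa$, contain a common point $t$. Suppose that server $k$ holds at most $g$ nonempty tracks, all lying within $[a_k,b_k)$, and that there are at most $(\kappa-1)g$ such tracks in total. Then the jobs can be scheduled with busy time less than $\sum_k(b_k-a_k)$.*

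*Proof.* If some server holds no track, we are done. Call a server *full* if it holds $g$ tracks. Suppose that the interval of one non-full server contains that of another. Move tracks from the inner server to the outer one until the inner one is empty or the outer one is full. In the first case we are done. In the second case the number of full servers has increased.

We may therefore assume that the non-full servers are $1,\dots,r$, with

$$a_1<\dots<a_r\le t<b_1<\dots<b_r.$$

Together they hold at most $(r-1)g$ tracks. For $k=1,2,\dots$, move tracks from server $k+1$ to server $k$ until server $k$ is full, and stop as soon as a server becomes empty. By the count of tracks, this happens to some server $h+1\le r$.

Each server $k\le h$ is now busy only within $[a_k,b_{k+1})$, and server $h+1$ is not needed. The total length of the intervals has changed by

$$\sum_{k=1}^h(b_{k+1}-b_k)-(b_{h+1}-a_{h+1})=a_{h+1}-b_1<0.\qquad\square$$

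**Theorem 9.** *Every optimal schedule of a unit-size instance $E$ satisfies, at every time $t$,*

$$N(t)\le\left\lceil\frac{2\omega+\omega(t)}g\right\rceil\le3\,m(E).$$

*Proof.* The second inequality follows from (1). Suppose that the first fails. Split each of the $\kappa:=N(t)$ servers busy at $t$ into exactly $g$ tracks. Call a track *free* if it has no job active at $t$. There are $\kappa g-\omega(t)\ge2\omega+g$ free tracks. A job on a free track is either *early* ($e_i\le t$) or *late* ($s_i>t$).

Choose a set $A$ of $\omega$ free tracks whose servers have the smallest values $a_k$, and let $x$ be the largest of these values. Every early job starting before $x$ is already on a track in $A$. By Lemma 1, all other early jobs can be redistributed over $A$. They lie within $[x,t)$, and hence within the busy interval of the receiving server. They do not overlap any late job.

In the same way, the late jobs can be collected on a set $B$ of $\omega$ free tracks whose servers have the largest values $b_k$. The free tracks outside $A\cup B$ are then empty, and there are at least $g$ of them. Lemma 8 contradicts optimality. □

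**Remark 10.** *For unit-size instances, the assignment model in [9, Sect. 4.1] thus remains exact with $\lceil3\omega/g\rceil$ servers. For general sizes, Theorems 5 and 6 give valid numbers of servers. By Theorem 3, any limit depending only on the TBPP optimum can cut off all optimal solutions.*

### 4.2. Lower Bounds

Both constructions below use the same device. Consider a unit-size instance with $n$ jobs within $[0,H)$. Suppose that it contains pairwise disjoint groups $P_1,P_2,\dots$ and $Q_1,Q_2,\dots$ of $g$ jobs each, where the jobs of each $P_i$ start at $0$ and those of each $Q_j$ end at $H$. Put $L:=nH+1$. To *anchor* the groups means to let the jobs of $P_i$ start at $-iL$ and those of $Q_j$ end at $H+jL$. This does not change $\omega$.

**Lemma 11.** *In every optimal schedule of an anchored instance, each group lies on a single server. Different groups $P_i$ use different servers, and so do different groups $Q_j$.*

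*Proof.* Giving each group and each remaining job its own server achieves $N(t)=\omega(t)/g$ outside $[0,H)$ and costs at most $nH$ inside. A schedule with $N(t)>\omega(t)/g$ at some time outside $[0,H)$ uses an extra server for at least $L$ time units, so it is not optimal.

Hence, in an optimal schedule, all busy servers are full outside $[0,H)$. The $g$ jobs of $P_i$ must therefore fill one previously idle server when they arrive. The argument for $Q_j$ is symmetric. □

We first settle the case $g=2$, which receives particular attention in [9]. For $m=2$, the bound matches the three servers in the example given there.

**Theorem 12.** *Let $g=2$ and $m\ge2$. Every optimal schedule of a unit-size instance with $m(E)=m$ has peak at most $2m-1$. For some such instance, every optimal schedule has peak exactly $2m-1$.*

*Proof.* We have $N(t)\le\omega\le2m$. Suppose that $2m$ servers are busy at some time, and let $[x,y)$ be the intersection of their busy intervals. Each of these servers carries exactly one job at every time in $[x,y)$. Some two of the intervals intersect in exactly $[x,y)$. Merging these two servers is feasible and saves $y-x>0$, a contradiction.

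For the lower bound, take $H=2m$ and anchor the groups

$$P_i=\{[0,i),\,[0,2m+1-i)\}\quad(1\le i\le m),$$
$$Q_j=\{[j,2m),\,[2m-j,2m)\}\quad(1\le j\le m-1).$$

There are $2m$ active jobs throughout $[0,m)$ and $2m-1$ throughout $[m,2m)$, so $m(E)=m$. Three jobs of $P_i\cup Q_j$ are active at time $j$ if $j<i$, and at time $2m-j$ if $j\ge i$. By Lemma 11, the $2m-1$ groups therefore lie on different servers. All of them are busy at time $m$. □

For large $g$, twice the minimum is not enough. The next construction has about $m$ groups on each side. It adds a third family of jobs that is too expensive to spread over the capacity these groups leave unused.

**Theorem 13.** *For every $m\ge3$ there is a unit-size instance $E$, with $g$ depending on $m$, such that $m(E)\le m$ and every optimal schedule has peak at least $(2+1/\mathrm e)m-4$.*

*Proof.* Put $\nu:=m-1$, $g:=\nu^\nu$, and

$$q_j:=\nu^j(\nu-1)^{\nu-j}\quad(0\le j\le\nu),\qquad\mu:=\lfloor\nu q_0/g\rfloor,\qquad W:=\mu\nu+1.$$

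Then $1\le q_0<\dots<q_\nu=g$. Since $q_j=\nu(q_j-q_{j-1})$, we have $q_1+\dots+q_j=\nu(q_j-q_0)$.

Divide $[0,H)$ into consecutive slots numbered $-1,0,\dots,\nu+2$. Slot $0$ has length $W(g-q_0)$, slot $\nu+1$ has length $Wq_0$, and all others have length 1. The jobs are as follows.

- For $1\le i\le\nu$, the $g$ jobs of $P_i$ start with slot $-1$. Exactly $g-q_j+1$ of them are still active in slot $j$, $0\le j\le\nu$, and none is active later.
- For $1\le j\le\nu$, the $g$ jobs of $Q_j$ end with slot $\nu+2$. Of these, $q_j$ start with slot $j$ and the rest start with slot $\nu+2$.
- There are $\mu g$ *middle jobs*, each active in slots $0,\dots,\nu+1$.

Anchor the groups. In slot $j\in\{0,\dots,\nu\}$, the number of active jobs is

$$\nu(g-q_j+1)+\nu(q_j-q_0)+\mu g\le\nu g+\nu\le mg.$$

In the other three slots it is at most $\nu g$. Hence $m(E)\le m$.

Consider an optimal schedule. In slot $j$, the groups $P_i$ and $Q_j$ together have $g+1$ active jobs. By Lemma 11, the $2\nu$ groups occupy $2\nu$ different servers. Let $Z$ be the sum of the spans of the groups. Placing the middle jobs on $\mu$ further servers shows that

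$$OPT(E)\le Z+\mu(Wg+\nu)<Z+W(\mu g+1).\tag{7}$$

A server carrying $\rho\ge1$ middle jobs contributes the following busy time in addition to $Z$.

- If it holds $P_i$, then slot $0$ forces $\rho\le q_0-1$. The server is additionally busy in slot $\nu+1$, which costs $Wq_0\ge W(\rho+1)$.
- If it holds $Q_j$, then $\rho\le g-q_j\le g-q_0-1$. The server is additionally busy in slot $0$, which costs $W(g-q_0)\ge W(\rho+1)$.
- If it holds no group, it costs at least $Wg\ge W\rho$.

If any middle job shared a server with a group, the busy time would be at least $Z+W(\mu g+1)$, contradicting (7). So the middle jobs occupy at least $\mu$ further servers, and at least $2\nu+\mu$ servers are busy in slot $\nu$. Finally,

$$\mu>(\nu-1)(1-1/\nu)^{\nu-1}-1\ge(\nu-1)/\mathrm e-1,$$

which gives $2\nu+\mu\ge(2+1/\mathrm e)m-4$. □

## 5. Busy Time on a Minimum Number of Servers

We now give priority to the number of servers.

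**Definition 3.** *Let $OPT_{\min}(E)$ be the least busy time of a schedule that uses only $m(E)$ servers.*

**Remark 14.** *For arbitrary sizes and $m(E)=m\ge2$, the supremum of $OPT_{\min}(E)/OPT(E)$ is $m$. The upper bound follows from $OPT_{\min}(E)\le m\operatorname{span}(I)$. For the lower bound, put $\delta:=1/(m+1)$ and take $m$ jobs of size $1-\delta$ on $[0,1)$ and $m$ jobs of size $\delta$ on $[0,L)$, with $L$ large. On $m$ servers, each server must take one job of each kind. Thus $OPT_{\min}(E)=mL$, whereas $OPT(E)\le L+m$.*

For unit-size items the loss is bounded. Call a coloring of the jobs *proper* if overlapping jobs have different colors. We follow the idea behind the 2-approximations in [1, 8], namely that jobs active at a time of low load should receive low colors. The additional point is that this can be done with only $\omega$ colors, by repeatedly permuting the colors of an optimal coloring.

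**Algorithm 1** Recoloring on a Minimum Number of Servers

**Input:** Unit-size instance $E$.

1. Color the jobs properly with colors $1,\dots,\omega$.
2. For each integer $k\ge1$ with $2k<\omega$, in decreasing order, do the following.
   - Let $A:=\{1,\dots,\min\{\omega,2k+2\}\}$. Let $t_1<\dots<t_h$ be the starting and ending times $t$ with $\omega(t)\le k$, and put $t_0:=-\infty$.
   - For $l=1,\dots,h$, choose a permutation of $A$ that fixes the colors of the jobs active at $t_{l-1}$ and maps the colors of the jobs active at $t_l$ into $\{1,\dots,2k\}$. Apply it to all jobs that start after $t_{l-1}$ and have a color in $A$.
3. Assign the jobs of color $c$ to server $\lceil c/g\rceil$.

**Output:** Schedule on $m(E)$ servers.

**Theorem 15.** *For a unit-size instance $E$, Alg. 1 finds in polynomial time a schedule on $m(E)$ servers with $N(t)\le\lceil2\omega(t)/g\rceil$ for all $t$. In particular, $OPT_{\min}(E)\le2\,OPT(E)$.*

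*Proof.* We claim that after iteration $k$ the coloring is proper and that

$$\text{every job active at a time $t$ has color at most }2\max\{\omega(t),k\}.\tag{8}$$

Before iteration $k$, this holds with $k+1$ in place of $k$. In the first iteration this follows from $2(k+1)\ge\omega$, and later from induction. In particular, the jobs active at $t_1,\dots,t_h$ have colors in $A$. Colors change only within $A$, so (8) remains true at all times with $\omega(t)\ge k+1$.

Suppose that the jobs active at $t_{l-1}$ already have colors at most $2k$. They use at most $k$ colors, and so do the jobs active at $t_l$. Hence the required permutation exists.

If a job starting after $t_{l-1}$ overlaps a job starting no later than $t_{l-1}$, the latter is active at $t_{l-1}$, and its color is fixed by the permutation. So the coloring stays proper. The jobs active at $t_l$ now have colors at most $2k$, and those active at $t_1,\dots,t_{l-1}$ are unchanged. Since the set of active jobs changes only at starting and ending times, (8) follows.

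At the end, (8) holds with $k=1$. For $\omega\le2$ this is true without any iteration. Hence $N(t)\le\lceil2\omega(t)/g\rceil\le2\lceil\omega(t)/g\rceil$, and (1) gives both the bound on the busy time and the number of servers. The algorithm applies $\mathcal O(n^2)$ permutations. □

The factor 2 cannot be improved, regardless of running time. The proof uses a device familiar from circular-arc coloring, see [6, 10]: when all servers are full, an arriving job must take the place of the departing one.

**Theorem 16.** *For all $m\ge2$ and $g\ge2$, there are unit-size instances with capacity $g$ and $m(E)=m$ for which $OPT_{\min}(E)/OPT(E)$ exceeds any given number below $2-1/g$.*

*Proof.* The time horizon consists of $g$ *quiet periods* of length $L$, separated by $g-1$ *zones* of three unit slots each. One *permanent* job is active throughout. For each zone $k$ we add

- a job $\alpha_k$ from the beginning of the horizon to the end of the first slot of the zone,
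- a job $\beta_k$ from the beginning of the third slot of the zone to the end of the horizon,
- a job $\gamma_k$ in the first two slots of the zone, and a job $\delta_k$ in the last two,
- $(m-1)g-1$ jobs active in exactly the three slots of the zone.

Exactly $g$ jobs are active in each quiet period, and exactly $mg$ in each slot of a zone. Hence $m(E)=m$. The permanent job and all $\alpha_k$ and $\beta_k$ fit on one server. The remaining jobs fit on $m$ more servers, which are busy only in the zones. Therefore

$$OPT(E)\le gL+3(g-1)(m+1).$$

Now take a schedule on $m$ servers. All servers are full throughout each zone. Between the second and third slot of zone $k$, only $\gamma_k$ leaves and only $\beta_k$ arrives, so these two jobs share a server.

Suppose that only one server is busy in the quiet period before zone $k$. Its $g$ jobs include the permanent one, and all of them are still active in the first slot of the zone. So $\gamma_k$, and with it $\beta_k$, lies on a different server. At least two servers are then busy in every later quiet period.

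Consequently, at most one quiet period has a single busy server, and $OPT_{\min}(E)\ge(2g-1)L$. Letting $L\to\infty$ proves the claim. □

**Remark 17.** *For every fixed $m\ge2$, the supremum of $OPT_{\min}/OPT$ over unit-size instances of all capacities is thus exactly 2. Moreover, for no $g\ge2$ can an approximation scheme such as that of [3] be made to use the minimum number of servers.*

## 6. Conclusions

We have quantified how far busy time minimization and classical temporal bin packing can diverge. For arbitrary item sizes, minimum busy time may require any number of servers even when two suffice. Such instances need both items close to the capacity and widely varying time scales. For items of size at most $(1-\varepsilon)C$, the worst case is asymptotic to $m/\varepsilon$ as $m\to\infty$ and $\varepsilon\to0$. For unit-size items, either objective can be optimized exactly at a bounded loss in the other: a factor of at most 3 in servers, or at most 2 in busy time.

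Some constants remain undetermined. For unit-size items, the asymptotic worst-case ratio of servers lies between $2+1/\mathrm e\approx2.37$ and $3$. For a fixed capacity $g$, the worst-case loss in busy time lies between $2-1/g$ and $2$. It would also be useful to know how quickly this loss decreases as spare servers are added.
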